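# A Lower Bound for Majorize-Minimize Algorithms with Convex Majorants, and Two Settings in Which It Is Attained

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorize-Minimize (MM) algorithms reduce a cost function by minimizing a succession of tangent majorants. Jacobson and Fessler showed that, with simultaneous updates and mild regularity, an upper curvature bound yields stationary limit points no matter how the majorants change between iterations. We ask how much speed this freedom can provide when the majorants are convex. Let the cost have Hessian norm at most $L$ and initial optimality gap at most $\Delta$, and let the majorants have curvature bounds $0\le\gamma^-\le\gamma^+\le\infty$, with $\gamma^+\ge L$.

There are three main results. Firstly, for each small $\varepsilon$ we construct a quadratic cost on a non-negative orthant, with a single stationary point, on which every such algorithm needs at least a constant multiple of

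$$\Big(\gamma^-+\frac{L^2}{\gamma^+}\Big)\frac{\Delta}{\varepsilon^2}+\frac{\sqrt{L\Delta}}{\varepsilon}$$

iterations to reach an $\varepsilon$-stationary point. This holds even if the designer knows the cost completely. Secondly, the bound is attained, up to a factor depending only on $L/\mu$, for costs on the orthant that are $\mu$-strongly convex along non-negative directions. Thirdly, it is attained up to an absolute constant for every smooth cost on a closed convex set, once one auxiliary variable is appended. For quadratic costs on the orthant, the optimal worst-case count is of order $L\Delta/\varepsilon^2$ when $\gamma^+=O(L)$ and of order $\sqrt{L\Delta}/\varepsilon$ when curvature is unrestricted. All counts refer to MM iterations and exclude the work of designing the majorants.

## 1 Introduction

This paper concerns the speed of MM algorithms for the problem

$$\min\ \Phi(\theta)\quad\text{s.t.}\quad\theta\in\Theta. \tag{1.1}$$

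Here $\Theta\subset\mathbb R^p$ is closed and convex, and $\Phi:\mathbb R^p\to\mathbb R$ is twice continuously differentiable but possibly non-convex. Our main case is $\Theta=\mathbb R^p_+$, the usual feasible set in tomography.

The MM technique [12] includes the EM algorithm [6] and many image reconstruction methods (e.g., [7, 8]). Fessler and Hero [8] allowed the form of the majorants to vary with the iteration. Jacobson and Fessler [10] extended their analysis to non-convex costs and general convex constraints. They proved that, for simultaneous updates, an upper curvature bound permits essentially arbitrary iteration-dependence [10, Theorem 4.1 and Remark 4.2]. They also proved that connected majorants, and convex ones in particular, keep the iterates inside a basin of the cost [10, Theorem 5.5].

Neither result gives a rate. Gradient projection, the simplest MM algorithm, reaches an $\varepsilon$-stationary point in $O(L\Delta/\varepsilon^2)$ iterations (cf. [14]). One may hope that well-chosen convex majorants do much better, at least on a quadratic cost with only one basin.

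Known lower bounds do not decide this question. Some concern a fixed method, such as steepest descent [4] or the difference-of-convex algorithm with a given decomposition [1, 9]. Others limit what the algorithm can learn from an oracle [3]. The recent $\Omega(\varepsilon^{-2})$ bounds of [16] use quadratic costs, but they also restrict access to the problem. When the cost is a known quadratic and $\Theta$ is the orthant, nothing remains to be learned. The closest earlier argument is Jarre's [11], which shows that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function have exponentially many segments. It does not give the dependence on $\varepsilon$ or on majorant curvature.

Our first contribution is a lower bound of order

$$N_*\triangleq\Big(\gamma^-+\frac{L^2}{\gamma^+}\Big)\frac{\Delta}{\varepsilon^2}+\frac{\sqrt{L\Delta}}{\varepsilon}, \tag{1.2}$$

for small $\varepsilon$ and for all simultaneous MM algorithms with quasi-convex majorants obeying the curvature conditions of [10]. The example is a quadratic program on the orthant, whose dimension may grow as $\varepsilon$ decreases. Thus, when $\gamma^+=O(L)$, no design improves on gradient projection by more than a constant factor in the worst case. The example borrows the idea of a chain of variables that must move in turn from oracle lower bounds such as [3].

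Our second contribution is a matching design for costs on the orthant that are $\mu$-strongly convex along non-negative directions, with constants depending on $L/\mu$. The appearance of $\gamma^+$ in a denominator is therefore real. Designers usually seek majorants of low curvature [7], yet here the optimal count falls as the *permitted* curvature rises. The design stays deliberately above the valley floor and crosses from side to side, in the spirit of over-relaxation [15]. It uses coordinatewise maxima and minima together with convexity along non-negative directions, a combination familiar from continuous submodular optimization [2].

Our third contribution is a matching design for general smooth costs and closed convex sets, after a term $Lu^2/2$ in one new variable is added to the cost. This variable stores cost decrease for later use, much like the demon in Creutz's sampling method [5]. Both designs run gradient projection internally to choose their majorants. They show that (1.2) cannot be improved, but they do not save arithmetic.

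Section 2 describes the algorithms considered, and Section 3 gives assumptions and lemmas. Section 4 proves the lower bound, and Section 5 constructs the matching designs. A summary follows in Section 6.

## 2 Description of the MM Algorithms

Given $\theta^i\in\Theta$, a *tangent majorant* is a function $\phi^i$ on a convex set $D^i$, with $\theta^i\in D^i\subset\Theta$, such that

$$\phi^i\ge\Phi\ \text{ on }D^i,\qquad \phi^i(\theta^i)=\Phi(\theta^i). \tag{2.1}$$

It is assumed continuously differentiable on an open superset of $D^i$. An *MM sequence* satisfies

$$\theta^{i+1}\in\operatorname*{argmin}_{D^i}\phi^i. \tag{2.2}$$

This is the non-block alternating scheme of [10]. The choice of $\phi^i$ and $D^i$ may depend in any way on $i$, the earlier iterates, the target accuracy, and the whole function $\Phi$.

## 3 Preliminaries and Assumptions

### 3.1 General Background

Let $\Pi$ denote projection onto $\Theta$, and let $N_\Theta(\theta)$ be the normal cone. We call $\theta\in\Theta$ *$\varepsilon$-stationary* if

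$$\chi(\theta)\triangleq\operatorname{dist}\big(-\nabla\Phi(\theta),N_\Theta(\theta)\big)\le\varepsilon.$$

It follows from the definition that

$$\langle\nabla\Phi(\theta),\xi-\theta\rangle\ge-\chi(\theta)\|\xi-\theta\|\qquad\forall\,\xi\in\Theta. \tag{3.1}$$

Another common measure is $\rho(\theta)\triangleq L\|\theta-\Pi(\theta-\nabla\Phi(\theta)/L)\|$. Since $\Pi$ is non-expansive, $\rho\le\chi$. We prove the lower bound for $\rho$ and the upper bounds for $\chi$, so our theorems hold for either measure.

On the orthant, $\rho$ is the norm of the vector with entries $\min\{L\theta_l,\partial_l\Phi\}$. Likewise, $\chi$ is the norm of the vector with entries $|\partial_l\Phi|$ where $\theta_l>0$ and $\max\{-\partial_l\Phi,0\}$ where $\theta_l=0$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Two vectors $x,y$ are *comparable* if $x\le y$ or $x\ge y$ coordinatewise.

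### 3.2 Assumptions on Costs and Algorithms

The first of the following assumptions is in force throughout. The second is used only where stated.

**(A1)** *Smoothness and gap.* $\|\nabla^2\Phi\|\le L$ on $\mathbb R^p$, and $\Phi(\theta^0)-\inf_\Theta\Phi\le\Delta$.

**(A2)** *Convexity along non-negative directions.* $\Theta=\mathbb R^p_+$ and, for some $\mu\in[0,L]$, we have $\langle d,\nabla^2\Phi(\xi)d\rangle\ge\mu\|d\|^2$ for all $\xi\in\mathbb R^p$ and $d\in\mathbb R^p_+$.

The curvature conditions on the majorants are taken from [10].

**(M1)** *Lower curvature bound.* Each $\phi^i$ is $\gamma^-$-strongly convex on $D^i$, as in [10, (C5.1)]. When $\gamma^-=0$, we require only quasi-convexity.

**(M2)** *Upper curvature bound.* There is an $r>0$ such that, for all $i$, each $\xi\in\Theta$ with $\|\xi-\theta^i\|\le r$ lies in $D^i$ and satisfies

$$\langle\nabla\phi^i(\theta^i)-\nabla\Phi(\theta^i),\xi-\theta^i\rangle=0,\qquad \langle\nabla\phi^i(\xi)-\nabla\phi^i(\theta^i),\xi-\theta^i\rangle\le\gamma^+\|\xi-\theta^i\|^2.$$

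This follows from (R2), (R3) and (C6) of [10]. When $\gamma^+=\infty$, (M2) is not imposed.

We always assume that $\gamma^-$ is finite and $\gamma^+\ge\max\{L,\gamma^-\}$.

**Remark 3.1** Consider $\Phi(\theta)=\frac12\|A\theta-y\|^2+R(\theta)$, where $A$ has non-negative entries and squared column norms at least $\alpha$. If $\nabla^2R\succeq-\beta I$ with $0\le\beta\le\alpha$, then (A2) holds on the orthant with $\mu=\alpha-\beta$. Since $A$ may have a null space, such penalized least squares costs can be non-convex.

### 3.3 Lemmas

The first lemma lists all that the lower bound uses about the algorithm.

**Lemma 3.2 (Restrictions on an MM step)**

(a) *Under (M1), $\Phi\le\Phi(\theta^i)$ on the segment $[\theta^i,\theta^{i+1}]$.*

(b) *Under (M1), $\Phi(\theta^i)-\Phi(\theta^{i+1})\ge\frac{\gamma^-}{2}\|\theta^{i+1}-\theta^i\|^2$.*

(c) *Under (M2), if $\theta^i+w\in\Theta$ and $\|w\|\le r$, then*

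$$\Phi(\theta^{i+1})\le\Phi(\theta^i)+\langle\nabla\Phi(\theta^i),w\rangle+\tfrac{\gamma^+}{2}\|w\|^2.$$

*Proof.* Quasi-convexity gives $\phi^i\le\phi^i(\theta^i)$ on the segment, so (a) follows from (2.1). Part (b) follows from the quadratic growth of $\phi^i$ about its minimizer over $D^i$. For (c), use $\Phi(\theta^{i+1})\le\phi^i(\theta^{i+1})\le\phi^i(\theta^i+w)$ and integrate (M2) along $w$. □

The second lemma is a partial converse. A decreasing step along a direction of convexity can always be made an MM step, and a small decrease can be compensated by a large curvature.

**Lemma 3.3 (Majorants with a prescribed minimizer)** *Let $L=1$, $x,y\in\Theta$, $d=y-x$ and $\lambda=\Phi(x)-\Phi(y)>0$. Suppose that $\langle d,\nabla^2\Phi(\xi)d\rangle\ge\mu\|d\|^2$ for all $\xi$, where $\mu\ge0$. Let $\delta,\nu>0$ satisfy*

$$0\le(\delta-\mu)\|d\|^2\le\lambda/4,\qquad\nu\|d\|^2\le\lambda/4.$$

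*Then there is a $\nu$-strongly convex tangent majorant at $x$, with domain $\Theta$ and unique minimizer $y$. It satisfies (M2) for every $r$, with upper curvature bound*

$$\nu+\max\Big\{2+\frac1\delta,\ \frac{4(\chi(x)+\nu\|d\|)^2}{\lambda}\Big\}. \tag{3.2}$$

*Proof.* We first build a convex majorant that is nearly tight at both points. Put $\Lambda=2+1/\delta$, $\beta=(\delta-\mu)\|d\|^2/2$ and $g=\nabla\Phi(x)$. Define

$$P_0(\xi)=\Phi(x)+\langle g,\xi-x\rangle+\tfrac\Lambda2\|\xi-x\|^2,$$

$$P_1(\xi)=\Phi(y)+\beta+\langle\nabla\Phi(y),\xi-y\rangle+\tfrac\Lambda2\|\xi-y\|^2.$$

Complete the squares as $P_k=c_k+\frac\Lambda2\|\cdot-o_k\|^2$. Interpolate $c_t$ and $o_t$ linearly in $t$, and set

$$\psi(\xi)=\min_{0\le t\le1}\big\{c_t+\tfrac\Lambda2\|\xi-o_t\|^2\big\}.$$

As the Moreau envelope of a closed convex function, $\psi$ is convex and has a $\Lambda$-Lipschitz gradient [13].

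To see that $\psi\ge\Phi$, fix $\xi$ and $t$, and let $\xi_k=o_k+\xi-o_t$ for $k=0,1$. Then $\xi=(1-t)\xi_0+t\xi_1$, and the expression in braces equals $(1-t)P_0(\xi_0)+tP_1(\xi_1)$. Put $u=\xi_0-x$ and $v=\xi_1-y$. The second derivative of $\Phi$ along $\xi_1-\xi_0=d+v-u$ is everywhere at least

$$\mu\|d\|^2-2\|d\|\|v-u\|-\|v-u\|^2\ge-2\beta-(\Lambda-1)\|v-u\|^2.$$

Consequently,

$$\Phi(\xi)\le(1-t)\Phi(\xi_0)+t\Phi(\xi_1)+t(1-t)\big[\beta+\tfrac{\Lambda-1}{2}\|v-u\|^2\big].$$

By (A1), $\Phi(\xi_0)\le P_0(\xi_0)-\frac{\Lambda-1}2\|u\|^2$ and $\Phi(\xi_1)\le P_1(\xi_1)-\beta-\frac{\Lambda-1}2\|v\|^2$. Since $t(1-t)\|v-u\|^2\le(1-t)\|u\|^2+t\|v\|^2$, we obtain $\psi\ge\Phi$. Also $\psi\le\min\{P_0,P_1\}$. Hence $\psi(x)=\Phi(x)$, $\nabla\psi(x)=g$ and $\psi(y)\le\Phi(y)+\beta$.

Next we move the minimizer to $y$. Let

$$f_1=\psi+\tfrac\nu2\|\cdot-x\|^2,\qquad f_2=\Phi(x)-\tfrac\lambda2+\tfrac\nu2\|\cdot-y\|^2,\qquad\phi=f_2+h(f_1-f_2),$$

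where $h(s)=\frac2\lambda(s+\frac\lambda8)^2$ for $|s|\le\lambda/8$, and $h(s)=\max\{s,0\}$ otherwise. The map $(a,b)\mapsto b+h(a-b)$ is $C^1$, convex and non-decreasing in both arguments. It dominates $\max\{a,b\}$ and commutes with adding a common constant. Therefore $\phi$ is $C^1$ and $\nu$-strongly convex, and $\phi\ge\max\{\Phi,f_2\}$.

We have $(f_1-f_2)(x)\ge3\lambda/8$, so $\phi=f_1$ near $x$. This gives tangency. We also have $(f_1-f_2)(y)\le-\lambda/4$, so $\phi(y)=f_2(y)$ and $y$ is the unique minimizer.

Finally, let $\xi=x+w\in\Theta$. The gradient $\nabla\phi(\xi)$ is a convex combination of $\nabla f_1(\xi)$ and $\nabla f_2(\xi)$, and

$$\langle\nabla f_1(\xi)-g,w\rangle\le(\Lambda+\nu)\|w\|^2,\qquad\langle\nabla f_2(\xi)-g,w\rangle=\nu\|w\|^2+q,$$

where $q=-\langle g+\nu d,w\rangle$. Convexity of $\psi$ gives $(f_1-f_2)(\xi)\ge3\lambda/8-q$. Thus $\nabla f_2$ has positive weight only if $q>\lambda/4$, and then $q\le4q^2/\lambda$. By (3.1), $q\le(\chi(x)+\nu\|d\|)\|w\|$. This proves (3.2). □

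## 4 A Lower Bound for Quadratic Costs on the Orthant

In this section we prove the following theorem.

**Theorem 4.1 (Lower bound for all designs)** *There are absolute constants $c,C>0$ with the following property. Given $L,\Delta,\gamma^-,\gamma^+$ and $\varepsilon>0$ with $L\Delta\ge C\varepsilon^2$, there exist a dimension $p$, a quadratic cost $\Phi$ and a point $\theta^0$ such that:*

(a) *(A1) and (A2) hold with $\mu=L/4$, and the minimizer is the only stationary point.*

(b) *If an MM sequence from $\theta^0$ satisfies (M1) and (M2) with $r\ge C\varepsilon/L$, then $\rho(\theta^i)>\varepsilon$ for all $i<cN_*$.*

*Part (b) also holds for the cost $\Phi(\theta)+\frac L2\|u\|^2$, with any number of unconstrained variables $u$ started at zero.*

The example is a staircase-shaped valley with a slight tilt. Let $n\ge2$ and $0<\sigma\le10^{-6}$. For $\theta=(a_1,b_1,\dots,a_n,b_n)\ge0$, put $s_j=a_j+b_j-1$ and define $\Phi=U+\sigma T$, where

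$$U=\sum_{j=1}^ns_j^2+\sum_{j=1}^{n-1}b_ja_{j+1},\qquad T=\sum_{j=1}^n\big[(1-a_j)^2-(1-b_j)^2\big]. \tag{4.1}$$

The initial point $\theta^0$ has every pair $(a_j,b_j)$ equal to $(0,1)$. Along the zero set of $U$, the pairs move to $(1,0)$ one at a time. With the conventions $b_0=a_{n+1}=0$,

$$\partial_{b_j}\Phi-\partial_{a_j}\Phi=a_{j+1}-b_{j-1}+2\sigma(1-s_j). \tag{4.2}$$

**Lemma 4.2 (A single basin)** *This cost satisfies (A1) and (A2) with $L=6$, $\mu=3/2$ and $\Delta=2n\sigma$. Its only stationary point has every pair equal to $(1,0)$.*

*Proof.* The three sums in $\Phi$ have Hessian norms $4$, $1$ and $2\sigma$. For $d\ge0$, their Hessian forms are at least $2\|d\|^2$, $0$ and $-2\sigma\|d\|^2$. This gives $L$ and $\mu$, and shows that $\Phi$ is coercive on $\Theta$.

At a stationary point, every $s_j<1$. Otherwise both partial derivatives for pair $j$ would be positive while $a_j+b_j>0$. If some $b_j>0$, take the first such $j$. Stationarity gives $\partial_{b_j}\Phi=0\le\partial_{a_j}\Phi$, contradicting (4.2). Hence all $b_j=0$. On that face $\Phi=(1+\sigma)\sum(1-a_j)^2-n\sigma$, so all $a_j=1$. The minimum is therefore $-n\sigma$, while $\Phi(\theta^0)=n\sigma$. □

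Define the *front* $m(\theta)$ as the first $j<n$ with $b_j>a_{j+1}$, or as $n$ if there is none. Thus $m(\theta^0)=1$.

**Lemma 4.3 (Geometry near the valley floor)** *Suppose $\theta\in\Theta$ and $U(\theta)\le1/100$, and let $m=m(\theta)$. Then:*

(a) *$a_j\ge0.8$ for $j<m$, and $b_j\ge0.8$ for $j>m$.*

(b) *$|T(\theta)-(n+1-2m)|\le3/2$.*

(c) *There is a vector $e$ with $\theta-e\in\Theta$, $\|e\|^2\le3U(\theta)$ and $\langle\nabla\Phi(\theta),e\rangle\ge\frac34U(\theta)-\sigma$.*

(d) *If $b_n\ge1/2$, then $\rho(\theta)\ge\sigma/2$.*

*Proof.* Each $|s_j|$ is at most $0.1$, as is the smaller factor of each product $b_ja_{j+1}$. For $j<m$ that factor is $b_j$, so $a_j\ge0.8$. If $m<n$, then $a_{m+1}\le0.1$, so $b_{m+1}\ge0.8$. The smaller factor of the next product is then $a_{m+2}$, and induction gives (a).

Write $v_j=b_j$ for $j<m$ and $v_j=a_j$ for $j>m$. These are the smaller factors of the $n-1$ products. Except for $v_{m\pm1}$, each has a partner of size at least $0.8$. Hence

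$$\sum v_j^2\le\sum b_ja_{j+1},\qquad\sum v_j\le0.2+\frac{0.01}{0.8}<0.22.$$

Let $\pi\in\Theta$ have pairs $(1,0)$ for $j<m$, $(0,1)$ for $j>m$, and $(a_m,b_m)/(1+s_m)$ for $j=m$. Put $e=\theta-\pi$. For $j\ne m$, the pair $e_j$ has entries $v_j$ and $s_j-v_j$, so $\|e_j\|^2\le2s_j^2+3v_j^2$. Also $\|e_m\|\le|s_m|$. Thus $\|e\|^2\le3U\le0.03$.

For $j\neq m$, the $j$th term of $T$ differs from $\operatorname{sign}(j-m)$ by at most $\|e_j\|^2+2v_j$. The $m$th term has magnitude at most $1$. Since $1+0.03+0.44<3/2$, we obtain (b).

For $j\ne m$, the derivative along $e$ of the $j$th term of $T$ has magnitude at most $2\|e_j\|^2+2v_j$. For $j=m$ the bound is $3\|e_m\|\le0.3$. Hence $|\langle\nabla T,e\rangle|\le1$.

The derivative of $s_j^2$ along $e$ is $2s_j^2$. In a product $v_jw$, the value of $v_j$ at $\pi$ is zero, and that of its partner $w$ is at most $w/0.8$. The derivative of the product along $e$ is therefore at least $\frac34v_jw$. So $\langle\nabla U,e\rangle\ge\frac34U$, which proves (c).

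For (d), let $j$ be the first index with $b_j>0.8\sigma$. The right side of (4.2) is then at least $\sigma$. Hence either $\partial_{a_j}\Phi\le-\sigma/2$ or $\min\{6b_j,\partial_{b_j}\Phi\}\ge\sigma/2$. □

To skip corners of the staircase, an algorithm must first climb the valley walls. The next proposition gives two situations in which it cannot. In the first, the total tilt is too small. In the second, the curvature bound pulls the iterates back to the floor.

**Proposition 4.4 (The front advances slowly)** *Suppose (M1) holds, together with either of the following:*

(i) *$\sigma\le10^{-6}/n$.*

(ii) *(M2) holds with $\gamma^+=6\kappa<\infty$, where $\sigma\le10^{-6}/\kappa$ and $r\ge1400\sigma$.*

*Then $U(\theta^i)\le1/200$ and $m(\theta^i)\le1+2i$ for all $i$.*

*Proof.* Consider a feasible segment $[\theta,\theta']$ on which $U\le1/100$, and let $m=m(\theta)$. If $m(\theta')\ge m+3$, then $b_{m+1}\ge0.8$ at $\theta$ and $a_{m+2}\ge0.8$ at $\theta'$. This gives $U\ge0.16$ at the midpoint, a contradiction. Together with Lemma 4.3(b), we conclude that

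$$m(\theta')\le m(\theta)+2,\qquad T(\theta)-T(\theta')\le7. \tag{4.3}$$

We now argue by induction, starting from $U(\theta^0)=0$. Suppose $U(\theta^i)\le1/200$. If $U$ first reached $1/100$ at a point $\theta'$ of $[\theta^i,\theta^{i+1}]$, then Lemma 3.2(a) and (4.3) would give $U(\theta')\le U(\theta^i)+7\sigma<1/100$. So (4.3) applies to the whole step. This bounds the advance of the front and gives

$$U(\theta^{i+1})\le U(\theta^i)+7\sigma-\big[\Phi(\theta^i)-\Phi(\theta^{i+1})\big]. \tag{4.4}$$

It remains to show that $U(\theta^{i+1})\le1/200$. In case (i), Lemma 4.3(b) gives

$$U(\theta^{i+1})\le\Phi(\theta^0)-\sigma T(\theta^{i+1})\le3n\sigma<1/200.$$

In case (ii), (4.4) suffices if $U(\theta^i)<1/400$. Otherwise $\sigma\le U(\theta^i)/4$. Take $e$ from Lemma 4.3(c) and set $t=11200\sigma$. Then $t\le1/(6\gamma^+)<1$ and $\|te\|\le1400\sigma\le r$. Lemma 3.2(c), with $w=-te$, yields

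$$\Phi(\theta^i)-\Phi(\theta^{i+1})\ge\Big(\frac t2-\frac32\gamma^+t^2\Big)U(\theta^i)\ge\frac t4\,U(\theta^i)\ge7\sigma.$$

By (4.4), $U(\theta^{i+1})\le U(\theta^i)$. □

*Proof of Theorem 4.1.* Put $X=L\Delta/\varepsilon^2$ and $\kappa=\gamma^+/L$, so that

$$N_*=(\gamma^-/L)X+X/\kappa+\sqrt X.$$

Rescaling the cost and the variables preserves $X$, $\gamma^\pm/L$, $\mu/L$ and $rL/\varepsilon$. We may therefore use (4.1) with $L=6$ and $\varepsilon=\sigma/3$, provided that $108n/\sigma\le X$, which is the gap requirement. For $C\ge25200$ we have $r\ge1400\sigma$. Part (a) follows from Lemma 4.2.

Suppose first that $X/\kappa$ or $\sqrt X$ is the largest term of $N_*$. Set

$$c_1=\frac{10^{-6}}{108},\qquad n=\big\lfloor c_1\max\{\sqrt X,X/\kappa\}\big\rfloor,\qquad\sigma=\frac{10^{-6}}{\min\{n,\kappa\}}.$$

Then $n\ge4$ if $C$ is large, and $108n/\sigma=n\min\{n,\kappa\}/c_1\le X$. Proposition 4.4 shows that $m(\theta^i)<n$ for $i\le n/4$. For these $i$, Lemma 4.3(a) and (d) give $\rho(\theta^i)\ge\sigma/2>\varepsilon$.

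Suppose instead that $(\gamma^-/L)X$ is largest. Take $n=2$ and $\sigma=216/X$, so that case (i) of Proposition 4.4 applies if $C$ is large. If $\rho(\theta^N)\le\varepsilon$, then $b_2<1/2$ at $\theta^N$, by Lemma 4.3(d). The Cauchy–Schwarz inequality and Lemma 3.2(b) give

$$\frac14\le\|\theta^N-\theta^0\|^2\le N\sum_{i<N}\|\theta^{i+1}-\theta^i\|^2\le\frac{8\sigma N}{\gamma^-}.$$

Hence $N\ge(\gamma^-/L)X/1152$.

For the last assertion, add $3\|u\|^2$ to $U$ and give $\pi$ the component $u=0$. The estimates in Lemma 4.3 and Proposition 4.4 remain valid, and the proof is otherwise unchanged. □

**Remark 4.5 (Connected versus convex majorants)** Quasi-convexity cannot be weakened to the connectedness used in [10]. For our cost, gradient projection converges to the minimizer from every feasible point. By Lemma 3.2(a), its polygonal path stays in the initial sublevel set. All sublevel sets are therefore path-connected. So $\Phi$ itself is a connected tangent majorant with $\gamma^+=L$, and it solves the problem in one iteration.

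## 5 Designs That Attain the Lower Bound

In this section, a *design* is an MM sequence whose majorants have domain $\Theta$, are strongly convex, and satisfy (M1) and (M2) for every $r$. Its iterates are thus uniquely determined by its majorants. The letter $C$ again denotes an absolute constant.

**Theorem 5.1 (Attainment on the orthant)** *Assume (A1) and (A2).*

(a) *If $\mu>0$, some design reaches an $\varepsilon$-stationary point within*

$$C\Big[1+\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{L^2}{\mu^2}\Big(\gamma^-+\frac{L^2}{\gamma^+}\Big)\frac{\Delta}{\varepsilon^2}\Big]$$

*iterations.*

(b) *If $\gamma^-=0$, $\gamma^+=\infty$, and $\Phi$ is quadratic or coercive on $\Theta$, then $C(1+\sqrt{L\Delta}/\varepsilon)$ iterations suffice, even when $\mu=0$.*

**Theorem 5.2 (Attainment with one auxiliary variable)** *Assume (A1), with $\Theta$ any closed convex set. For the cost $\Phi(\theta)+\frac L2u^2$ on $\Theta\times\mathbb R$, some design started at $(\theta^0,0)$ reaches an $\varepsilon$-stationary point within $C(1+N_*)$ iterations.*

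For the proofs, rescale so that $L=1$. For $\gamma\ge1$, the gradient projection step $z^{j+1}=\Pi(z^j-\nabla\Phi(z^j)/\gamma)$ is an MM step with a quadratic majorant of Hessian $\gamma I$. With $\tau_j=\|z^{j+1}-z^j\|$, the optimality condition and non-expansiveness of $\Pi$ give the standard estimates

$$\Phi(z^j)-\Phi(z^{j+1})\ge(\gamma-\tfrac12)\tau_j^2,\qquad\chi(z^{j+1})\le(\gamma+1)\tau_j,\qquad\tau_{j+1}\le(1+\tfrac1\gamma)\tau_j. \tag{5.1}$$

In particular, this method needs at most $1+8\gamma\Delta/\varepsilon^2$ iterations.

Our designs follow the sequence with $\gamma=8$ and $z^0=\theta^0$, but skip over growing stretches of it. Let $J$ be the first index with $\chi(z^J)\le\varepsilon$. Then $\tau_j>0$ for $j<J$, and $\tau_j>\varepsilon/9$ for $j\le J-2$.

Fix $\eta\in(0,1/10]$ and put $K=\lfloor1/(2\eta)\rfloor\ge5$. We divide $z^0,\dots,z^J$ into *epochs*. An epoch that begins at $z^j$ has two parts.

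1. *Plain steps.* While $j<J$ and either $j=0$ or $\tau_j<\tau_{j-1}/2$, increase $j$ by one.

2. *Milestones.* If $j<J$, set $y_0=z^j$, $y_1=z^{j+1}$ and $G_0=7.5\tau_j^2$. For $k\ge1$, let $G_k=\Phi(y_0)-\Phi(y_k)$. If $y_k=z^a$ with $1\le k<K$ and $a<J$, let $y_{k+1}=z^b$, where $b\le J$ is the largest index with
$$S_k\triangleq\tau_a+\dots+\tau_{b-1}\le\sqrt{G_k/3}.$$

Here $b>a$, because (5.1) gives $\tau_a^2\le(9/8)^2G_k/7.5<G_k/3$. The epoch ends at its last milestone $y_{\bar k}$, where the next epoch begins. We charge it one iteration for each plain step, and $\bar k+1$ iterations for the second part if that part is present.

**Lemma 5.3 (Properties of the epochs)**

(a) *$\chi(y_k)\le7\sqrt{G_k}$ for $k\le\bar k$. For $k<\bar k$, we have $\|y_{k+1}-y_k\|^2\le G_k/3$ and $G_k\le G_{k+1}\le4G_k$.*

(b) *Let $\Theta=\mathbb R^p_+$. For $1\le k<\bar k$, both $y_k\vee y_{k+1}$ and $y_k\wedge y_{k+1}$ have cost at most $\Phi(y_0)-G_k/2$. For $k=0$, at least one of them does.*

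(c) *The total charge is at most $3+17\sqrt\Delta/\varepsilon+4608\,\eta\Delta/\varepsilon^2$.*

*Proof.* (a) The distance bound and monotonicity of $G_k$ follow from the construction and (5.1). For $k\ge1$, (5.1) gives $\chi(y_k)\le9\sqrt{G_k/7.5}\le3.3\sqrt{G_k}$. Then (3.1) gives $G_{k+1}-G_k\le\chi(y_k)S_k+S_k^2/2\le3G_k$. For $k=0$, the rule ending the plain steps gives $\chi(y_0)\le9\tau_{j-1}\le18\tau_j\le7\sqrt{G_0}$. Hence $G_1\le18.5\tau_j^2\le4G_0$.

(b) Let $k\ge1$, and set $v=\sum_{a\le j<b}|\nabla\Phi(z^{j+1})-\nabla\Phi(z^j)|$, with absolute values taken coordinatewise. Then $\|v\|\le S_k$. If coordinate $l$ is larger at $y_{k+1}$ than at $y_k$, then $\partial_l\Phi(z^j)<0$ for some $j\in[a,b)$. Hence $\partial_l\Phi(y_k)\le v_l$. If it is smaller, then likewise $\partial_l\Phi(y_k)\ge-v_l$. For either of the two points $w$ in question, it follows that

$$\Phi(w)\le\Phi(y_k)+\|v\|S_k+\tfrac12S_k^2\le\Phi(y_0)-G_k/2.$$

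For $k=0$, each coordinate of $d=y_1-y_0$ satisfies $\partial_l\Phi(y_0)d_l\le-8d_l^2$. Thus $\Phi(w)\le\Phi(y_0)-7.5\|w-y_0\|^2$ for both points. For one of them, $\|w-y_0\|^2\ge\|d\|^2/2$.

(c) Suppose $k\ge1$ and $y_{k+1}=z^b$ with $b<J$. Maximality of $b$ gives $(1+\frac98)S_k\ge S_k+\tau_b>\sqrt{G_k/3}$, so $S_k\ge\sqrt{G_k}/4$. Therefore

$$G_{k+1}-G_k\ge7.5(\varepsilon/9)S_k\ge\varepsilon\sqrt{G_k}/5.$$

Also $\sqrt{G_1}\ge0.3\varepsilon$ if $\bar k>1$. By induction, $\sqrt{G_k}\ge k\varepsilon/12$ for $k<\bar k$.

If the epoch has $f\ge2$ plain steps, their lengths at least halve each time, and the last but one exceeds $\varepsilon/9$. The first therefore has length at least $2^{f-2}\varepsilon/9$ and lowers the cost by at least $((f-1)\varepsilon/12)^2$.

Combining the two parts, an epoch with charge $M\ge3$ lowers the cost by at least $(M-3)^2\varepsilon^2/288$. The last epoch thus has $M\le3+17\sqrt\Delta/\varepsilon$. Every other epoch has $M\ge K+1\ge6$, so $(M-3)^2\ge KM/4$. Their charges sum to at most $1152\Delta/(K\varepsilon^2)$, and $1/K\le4\eta$. □

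The designs take the plain steps as they stand. In the second part of an epoch they visit points $x_0=y_0,x_1,\dots,x_{\bar k}$ and then $y_{\bar k}$. Each $x_k$ is placed at the level

$$\ell_k=\Phi(y_0)-\eta(G_0+\dots+G_{k-1}).$$

Since $K\eta\le1/2$,

$$\ell_{k+1}\ge\Phi(y_0)-G_k/2\quad(0\le k<\bar k),\qquad G_k/2\le\ell_k-\Phi(y_k)\le G_k\quad(1\le k\le\bar k). \tag{5.2}$$

Every step leaving $x_k$, including the final step to $y_{\bar k}$, therefore lowers the cost by at least $\eta G_k$.

*Proof of Theorem 5.1.* We place the points alternately above and below the milestones. Let $w_k$ alternate between $y_k\vee y_{k+1}$ and $y_k\wedge y_{k+1}$, beginning with a choice allowed by Lemma 5.3(b). By (5.2), $\Phi(w_k)\le\ell_{k+1}$.

If $\Phi(0)\le\ell_{k+1}$, step from $x_k$ to the origin and restart the entire construction there. All later levels are below $\Phi(0)$. This therefore happens at most once, and it at most doubles the bound in Lemma 5.3(c).

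Otherwise $\Phi(0)>\ell_{k+1}\ge\Phi(w_k)$, so $w_k\ne0$. Moreover $\Phi(tw_k)\to\infty$ as $t\to\infty$. This is clear for coercive costs, including those with $\mu>0$. For a quadratic cost, it holds because the restriction to the ray is bounded below and takes a value less than $\Phi(0)$. We may thus choose

$$x_{k+1}=tw_k\quad\text{with}\quad\Phi(x_{k+1})=\ell_{k+1},$$

where $t\ge1$ if $w_k$ is a maximum and $0<t\le1$ if it is a minimum. The alternation gives $x_k\le y_k\le x_{k+1}$ in the first case and the reverse inequalities in the second. Every step leaving an $x_k$ therefore joins comparable points, and (A2) supplies the convexity hypothesis of Lemma 3.3.

For (b), take $\eta=\min\{1/10,\varepsilon^2/\Delta\}$ and apply Lemma 3.3 to each such step with sufficiently small $\delta-\mu$ and $\nu$. Lemma 5.3(c) gives the count.

For (a), we must control the curvatures. Let $\xi\in\Theta$ be comparable to $y_k$, with $\Phi(\xi)\le\Phi(y_0)$, and put $R=\|\xi-y_k\|$. By (A2), (3.1) and Lemma 5.3(a),

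$$\tfrac\mu2R^2-7\sqrt{G_k}\,R\le G_k,\qquad\text{so}\qquad R\le16\sqrt{G_k}/\mu.$$

This applies to each $x_k$, and to the origin in the event of a restart. With Lemma 5.3(a), it shows that any step $d$ leaving $x_k$ has $\|d\|\le49\sqrt{G_k}/\mu$.

For $k\ge1$, each positive coordinate of $x_k$ is also positive in $y_{k-1}$ or $y_k$. The coordinate formula for $\chi$ then gives

$$\chi(x_k)\le\sum_{y\in\{y_{k-1},y_k\}}\big(\chi(y)+\|x_k-y\|\big)\le47\sqrt{G_k}/\mu.$$

The same final bound holds for $x_0=y_0$. With $B=5000/\mu^2$, the step $d$ and its cost decrease $\lambda$ thus satisfy

$$\chi(x_k)^2+\|d\|^2\le BG_k,\qquad\lambda\ge\eta G_k. \tag{5.3}$$

Put $\omega=\gamma^-+1/\gamma^+$. The case $\omega=0$ is covered by (b). If $16B\omega>1/10$, use gradient projection with $\gamma=\max\{1,\gamma^-\}\le160B\omega$, which already meets the claimed bound.

Otherwise, set $\eta=16B\omega$ and apply Lemma 3.3 with $\delta=\mu$ and $\nu=\omega\ge\gamma^-$. By (5.3), $\nu\|d\|^2\le\lambda/16$, and (3.2) is at most

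$$\omega+\max\{2+1/\mu,\ 8B/\eta\}=\omega+\frac1{2\omega}\le\frac1\omega\le\gamma^+.$$

The plain steps are admissible because $\gamma^-\le8\le\gamma^+$. Lemma 5.3(c) completes the proof. □

*Proof of Theorem 5.2.* Use the same epochs, identifying $z^j$ with $(z^j,0)$. Put

$$x_k=\big(y_k,(-1)^ku_k\big),\qquad u_k=\sqrt{2(\ell_k-\Phi(y_k))}.$$

The augmented cost at $x_k$ is $\ell_k$. We have $u_0=0$ and, by (5.2), $G_k\le u_k^2\le2G_k$ for $k\ge1$.

The step $d=x_{k+1}-x_k$ has squared $u$-component at least $G_k$ and squared $\theta$-component at most $G_k/3$. The second derivative of the augmented cost along $d$ is therefore everywhere at least $\|d\|^2/2$. The same holds for the final step of the epoch, which changes only $u$.

Lemma 5.3(a) gives $\chi(x_k)^2\le51G_k$ and $\|d\|^2\le19G_k$. So (5.3) holds with $B=70$, and the rest of the preceding proof applies with $\mu=1/2$. When $\omega=0$, choose $\eta$ as in part (b) of that proof. □

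**Corollary 5.4 (Quadratic costs)** *Let $L\Delta\ge C\varepsilon^2$. Over quadratic costs on non-negative orthants satisfying (A1), the worst-case iteration count of the best design is of order $L\Delta/\varepsilon^2$ if $\gamma^+/L$ is bounded. It is of order $\sqrt{L\Delta}/\varepsilon$ if $\gamma^-=0$ and $\gamma^+=\infty$.*

*Proof.* A quadratic that is bounded below on the orthant satisfies (A2) with $\mu=0$. Combine Theorem 4.1 with gradient projection in the first case, and with Theorem 5.1(b) in the second. □

**Remark 5.5 (The auxiliary variable is needed)** Let $\Theta$ be the unit disc, $\Phi=-\frac12\|\theta\|^2-\sigma\theta_1$ with $0<\sigma\le1$, and $\theta^0=(0,1)$. Then $L=1$ and $\Delta=\sigma$. For $\varepsilon=\sigma/2$, no point with $\theta_2>1/2$ is $\varepsilon$-stationary. Lemma 3.2(a) forces $\langle\nabla\Phi(\theta^i),d\rangle\le0$ for each step $d$, so the step lowers the cost by at least $\|d\|^2/2$. By the Cauchy–Schwarz inequality, at least $1/(8\sigma)=L\Delta/(32\varepsilon^2)$ iterations are needed, even when $\gamma^+=\infty$.

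## 6 Summary

We have quantified what the iteration-dependence permitted in [10] can achieve with convex majorants and simultaneous updates. Theorem 4.1 showed that, for small $\varepsilon$, order $N_*$ iterations can be necessary even for a known quadratic cost on the orthant with one stationary point. Theorems 5.1 and 5.2 showed that this order is attained under (A2) with $L/\mu$ bounded, and for general smooth costs once an auxiliary variable is allowed. The upper curvature bound, which [10] introduced to secure convergence, thus also limits speed. On quadratic costs over the orthant, imposing it with $\gamma^+=O(L)$ squares the optimal iteration count.

One question remains unresolved: we do not know whether the factor $L^2/\mu^2$ in Theorem 5.1(a) can be removed. For arbitrary quadratic costs on the orthant, our bounds match at the two extremes in Corollary 5.4, but we have not determined the optimal count between them.
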